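# Overflow-Free Computation of Exp-Log Functions, Stable up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formulas containing exponentials and logarithms are liable to overflow, harmful underflow, and cancellation. A shift repairs the formulas for log-sum-exp and softmax, and other functions have been repaired one at a time. We prove a general existence theorem. Every map $f:\mathbb{R}^n\to\mathbb{R}^m$ given by a finite real exp-log formula, and more generally every map definable in $\mathbb{R}_{\mathrm{an},\exp}$, has a fixed finite algorithm built from arithmetic, comparisons, $\exp$, $\log$, and geometrically convergent power series, with the following properties. Suppose that the unit roundoff $u$ is small and that the nonzero data have magnitudes between $1/\Omega$ and $\Omega$, where $\Omega\ge1/u$. Then a number range wider by only a constant factor is enough to run the algorithm. Its outputs are close to the exact values at a single nearby input, with out-of-range values saturated. Both errors are $O(u)$ in an iterated-logarithm metric. This gives componentwise relative errors $O(u\log\Omega\,(\log\log\Omega)^2)$ whenever that quantity is small. We also show that, for bounds uniform in $\Omega$, no fixed number of iterated logarithms serves for all $f$. The constants and the size of the algorithm depend on $f$ and are not estimated.

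## 1. Introduction

Many models in statistics and machine learning are assembled from exponentials and logarithms. The prototype is the log-sum-exp function

$$
f(x)=\log\sum_{i=1}^n e^{x_i}, \tag{1.1}
$$

whose gradient is softmax. Formula (1.1) can overflow when both $x$ and $f(x)$ are of modest size. The usual remedy is to locate a largest entry $x_p$ and evaluate

$$
f(x)=x_p+\operatorname{log1p}\Bigl(\sum_{i\ne p}e^{x_i-x_p}\Bigr),\qquad \operatorname{log1p}(s)=\log(1+s). \tag{1.2}
$$

Blanchard, Higham, and Higham [5] show that this formula avoids overflow and is about as accurate as (1.1). They also caution against expecting unconditional forward or backward stability.

Formula (1.2) has three ingredients: a branch, a shift, and a power series for small arguments. The same ingredients recur whenever another formula is found to fail. Recent examples include cross-entropy gradients [2], divergences between nearby distributions [1], and power transforms [20]. Each has needed its own derivation.

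Extra precision is no general substitute for such derivations. Consider the following expression, of a kind familiar from the symbolic computation of limits:

$$
\exp\bigl(e^{x_1}+x_2\exp(-e^{x_1})\bigr)-\exp(e^{x_1}).
$$

Near $x=(50,1)$ it is well conditioned and almost equal to $x_2$. Evaluating it as written requires more than $10^{21}$ bits.

It is therefore natural to ask whether every exp-log formula has a counterpart of (1.2). Tools such as Herbie [18] search for better formulas, with no guarantee that one exists. Beltrán, Noferini, and Vannieuwenhoven [3] give sufficient conditions for a composition of forward stable algorithms to be forward stable. Their theory assumes an unbounded exponent range and a suitable decomposition of the function. Demmel, Dumitriu, and Holtz [8] show that, in the standard model with the classical operations, even $x_1+x_2+x_3$ cannot be computed with uniformly small relative error. The appropriate goal is thus mixed forward–backward stability [14, sec. 1.5]: nearly the right answer for nearly the right data. We know of no earlier result that guarantees such stability, or freedom from overflow, for general exp-log formulas in several variables.

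In this work we obtain both, with a logarithmic loss in the error bound. For $\Omega>1$ define the *clipping* of $t$ by

$$
[t]_\Omega=\operatorname{sign}(t)\min\bigl(\max(|t|,1/\Omega),\Omega\bigr),\qquad [0]_\Omega=0,
$$

and apply it to vectors componentwise. Let $f:D\subseteq\mathbb{R}^n\to\mathbb{R}^m$ be definable, in the sense given below. We prove that there are an algorithm and a constant $C$ with the following property. Suppose that the unit roundoff $u$ and the overflow and underflow thresholds satisfy

$$
u\le 1/C,\qquad \Omega\ge 1/u,\qquad r_{\max}\ge C\Omega,\qquad r_{\min}\le 1/(C\Omega), \tag{1.3}
$$

and that $\epsilon=Cu\log\Omega\,(\log\log\Omega)^2\le1$. Then for every $x\in D$ with $x=[x]_\Omega$, the algorithm runs without overflow and its output $\widehat y$ satisfies

$$
|\widetilde x_i-x_i|\le\epsilon|x_i|,\qquad |\widehat y_j-y_j|\le\epsilon|y_j|,\qquad y=[f(\widetilde x)]_\Omega, \tag{1.4}
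$$

for some $\widetilde x\in D$ and all $i,j$. Nothing is assumed about the continuity or conditioning of $f$, or about the sizes of the subexpressions in its original formula.

The proof rests on the preparation theory of Lion and Rolin [15] and on the valuation methods of van den Dries, Macintyre, and Marker [10]. Chains of shifted logarithms, which we use, are standard in that theory [4], [12], [15], [17]. The usual prepared form is a product of powers and exponentials. Its factors can overflow separately, and their logarithms can cancel. Our contributions are a form in which this cannot do harm and an error analysis that makes all branches and all outputs consistent with one perturbed input.

Section 2 introduces the error measures. Section 3 analyzes four operations that are safe in these measures. In section 4 we show that shifts reduce every definable function to those operations. Section 5 gives the algorithm and the main theorems, and section 6 gives a lower bound. We conclude in section 7.

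We now fix the class of functions. The structure $\mathbb{R}_{\mathrm{an}}$ is the real field together with the restrictions to $[-1,1]^s$ of all functions analytic near that cube. Adding $\exp$ gives $\mathbb{R}_{\mathrm{an},\exp}$. A set is *definable* if it is described by a first-order formula in $\mathbb{R}_{\mathrm{an},\exp}$, and (globally) *subanalytic* if $\mathbb{R}_{\mathrm{an}}$ suffices. The same terms apply to maps through their graphs.

Every finite formula in real constants, arithmetic, $\exp$, $\log$, powers, $\max$, and branches is definable. So are derivatives, inverses, and unique minimizers of such formulas. An example is the loss and gradient of a fixed softmax network, as a function of its weights and data. The sine function on the whole line is not definable.

An *algorithm* is a finite program without loops, with inputs $x$, $u$, and $\Omega$. Comparisons, copying, and negation are exact. The rounded operations are $+,-,\times,/,\exp,\log$, loading a real constant, and evaluating a fixed *kernel*

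$$
U(z)=1+\sum_{\alpha\ne0}c_\alpha z^\alpha,\qquad \sum_{\alpha\ne0}|c_\alpha|\le1,\qquad z\in[-\tfrac12,\tfrac12]^s. \tag{1.5}
$$

An operation with exact result $t$ obeys the standard model [14, sec. 2.2],

$$
\operatorname{fl}(t)=t(1+\delta),\qquad |\delta|\le u, \tag{1.6}
$$

with two exceptions. If $0<|t|<r_{\min}$, the result may be any number of magnitude at most $r_{\min}$. If $|t|>r_{\max}$, or an argument is illegal, the algorithm *fails*. We allow $r_{\min}=0$ and $r_{\max}=\infty$.

Kernels play the role that $\operatorname{log1p}$ plays in (1.2), and they need no extra precision. Truncating (1.5) at degree $\lceil\log(1/u)/\log2\rceil$ causes an error of at most $u$. In nested Horner evaluation, a term of degree $d$ acquires at most $2d+s+1$ rounding factors and has magnitude at most $2^{-d}|c_\alpha|$. Underflow errors are damped geometrically as well. Since $1/2\le U\le3/2$, a kernel can be evaluated under (1.3) with relative error $O(u)$ in $O((\log(1/u))^s)$ flops. Replacing $u$ by a constant multiple then gives (1.6).

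We write $a\lesssim b$ if $a$ is at most a constant times $b$. The constant may depend on the function and on fixed indices. It never depends on the data, $u$, $\Omega$, or the rounding errors. In sections 3 and 5 we assume (1.3) with $C$ sufficiently large. In particular, an underflow causes an absolute error of at most $u$.

## 2. Measuring the errors

Exponentiation magnifies relative errors by an unbounded factor, so we need measures that it respects. Let $\lambda(a)=\operatorname{sign}(a)\log(1+|a|)$, and let $\lambda_k$ be its $k$-fold iterate, with $\lambda_0(a)=a$. For $st>0$ put

$$
d_k(s,t)=\bigl|\lambda_k(\log|s|)-\lambda_k(\log|t|)\bigr|.
$$

Set $d_k(0,0)=0$, and $d_k(s,t)=\infty$ if $\operatorname{sign}s\ne\operatorname{sign}t$. Then $d_0$ is Olver's relative precision [16]. The higher $d_k$ are finite-depth analogues of the error measure of level-index arithmetic [6], [7].

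On each half-line, $d_k$ has length element $|dt|/w_k(t)$, where

$$
w_k(t)=|t|\Lambda_k(t),\qquad \Lambda_k(t)=\prod_{j=0}^{k-1}\bigl(1+|\lambda_j(\log|t|)|\bigr).
$$

The factor $\Lambda_k$ grows slowly. For large $\Omega$ and $1/\Omega\le|t|\le\Omega$,

$$
1\le\Lambda_k(t)\le\Lambda_k(\Omega)\lesssim\log\Omega\,(\log\log\Omega)^2. \tag{2.1}
$$

Each $\lambda_j$ is $1$-Lipschitz. Comparing the products factor by factor therefore gives

$$
\Lambda_k(s)\le\bigl(1+\bigl|\log|s/t|\bigr|\bigr)^k\Lambda_k(t). \tag{2.2}
$$

Since $e^{-a}(1+a)^k$ is bounded for $a\ge0$, it follows that $|s|\lesssim|t|$ implies $w_k(s)\lesssim w_k(t)$. Applying (2.2) within $d_0$-distance $1$ of $t$ also gives

$$
\min\bigl(1,d_0(s,t)\bigr)\le 2^k\Lambda_k(t)\,d_k(s,t).
$$

For the argument of an exponential we use the metric

$$
\rho_k(a,b)=d_{k+1}(e^a,e^b)=|\lambda_{k+1}(a)-\lambda_{k+1}(b)|.
$$

By the chain rule its length element is $|da|/w_k(1+|a|)$. This is at most $|da|$, and it is at most a constant times $|da|/w_k(a)$. We collect these facts.

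**Lemma 2.1 (Error measures).** *For each $k\ge0$ the following hold.*

*(a) $d_{k+1}\le d_k$, and clipping both arguments does not increase $d_k$.*

*(b) If $0<|s|\lesssim|t|$ then $w_k(s)\lesssim w_k(t)$.*

*(c) $\rho_k(a,b)\le|a-b|$ and $\rho_k(a,b)\lesssim d_k(a,b)$.*

*(d) If $t\ne0$ and $2^k\Lambda_k(t)d_k(s,t)<1$ then $|s-t|\lesssim w_k(t)d_k(s,t)$.*

We say that a computed number $\widehat t$ *represents $t$ on the range $\Omega$* if

$$
\widehat t=[\widehat t\,]_{2\Omega}\quad\text{and}\quad d_k(\widehat t,[t]_\Omega)\lesssim u
$$

for some fixed $k$. A representation always has the correct sign. Clipping can be performed with relative error $O(u)$, so by part (a) a representation on one range yields a representation on any smaller range.

## 3. Basic operations and error analysis

We call the following operations *safe* when the stated side conditions hold:

- **(S1)** $\gamma g$, where $\gamma\ne0$ is a real constant;
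- **(S2)** $\exp(g)$;
- **(S3)** $g+h$, where $|g|\ge1$ and $|h|\le|g|/2$;
- **(S4)** $g\,U(h_1,\dots,h_s)$, where $U$ is a kernel and $|h_i|\le1/4$.

A *safe expression* is a finite composition of safe operations. General products are absent from the list, because clipped values of a huge factor and a tiny factor do not determine the size of their product.

Consider one safe operation with exact arguments $a$, represented by $\widehat a$ on a range $\Omega'$. We require $B\Omega\le\Omega'\lesssim\Omega$, where $B\ge2$ and, for (S1), $B\ge\max(|\gamma|,1/|\gamma|)$. The computed arguments might violate the side conditions, so we guard them.

- In (S2), project $g$ onto $[-\log\Omega,\log\Omega]$.
- In (S3), project $h$ onto $[-|g|/2,|g|/2]$.
- In (S4), project each $h_i$ onto $[-1/4,1/4]$.

Let $\Phi$ be the guarded operation and let $\Psi=[\Phi]_\Omega$. Then $\Psi(a)$ is the clipped exact result. There are three sources of error.

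The first is the clipping of the arguments. We claim that

$$
d_0\bigl(\Psi(a),\Psi([a]_{\Omega'})\bigr)\lesssim u. \tag{3.1}
$$

In (S2), clipping changes the projected argument by at most $1/\Omega'\le u$. For the other operations, suppose first that clipping changes $g$. Then both values of $\Phi$ lie at or beyond the same end of the range $\Omega$, so the values of $\Psi$ agree. If $g$ is unchanged, then $h$ or the $h_i$ move by at most $u$. This changes the result by a relative amount $O(u)$. Here we use $|g+h|\ge1/2$ in (S3), and $U\ge1/2$ and $|\partial_iU|\le1$ in (S4). This proves (3.1).

The second source is the error already in the arguments. We claim that

$$
d_{k+1}\bigl(\Psi(b),\Psi(b')\bigr)\lesssim\max_i d_k(b_i,b_i'). \tag{3.2}
$$

For (S2) this is Lemma 2.1(a) and (c). For the other operations we may assume that corresponding arguments have equal signs and that $g\ne0$, since $g=0$ gives $\Phi=0$. Change the nonzero arguments one at a time. It suffices to check that, almost everywhere,

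$$
|\partial\Phi/\partial b_i|\,w_k(b_i)\lesssim w_k(\Phi).
$$

In all three cases $|\Phi|$ is within constant factors of $|g|$ and $\partial\Phi/\partial g$ is bounded. So Lemma 2.1(b) deals with the argument $g$. In (S3), $|\partial\Phi/\partial h|\le1$, and this derivative vanishes unless $|h|\le|g|/2$. In (S4), $|\partial\Phi/\partial h_i|\le|g|$, and this derivative vanishes unless $|h_i|\le1/4$, in which case $w_k(h_i)\lesssim1$. This proves (3.2).

The third source is the rounding in the evaluation of $\Psi(\widehat a)$. In (S1), (S3), and (S4) the resulting relative error is $O(u)$, and (1.3) excludes overflow and underflow. In (S2) we use a computed threshold between $(1-O(u))\log\Omega$ and $\log\Omega$. This perturbs the projected argument by a relative amount $O(u)$, and hence the result by $O(u)$ in $d_1$. The exponential stays in range.

Adding the three errors, and using induction on the depth of the expression, gives the following result.

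**Lemma 3.1 (Safe expressions).** *For each safe expression there are a constant $B$ and an algorithm with the following property. Suppose that (1.3) holds with $C$ sufficiently large and that the exact arguments satisfy all the side conditions. From representations of the arguments on a range $\Omega'$ with $B\Omega\le\Omega'\lesssim\Omega$, the algorithm computes, without failure, a representation of the value on the range $\Omega$.*

We also need to test whether two numbers $a=[a]_{2\Omega}$ and $b=[b]_{2\Omega}$ are close. Fix $k$ and $M$. If the signs differ we answer "far", and if both numbers vanish we answer "near". Otherwise we compute $p=\lambda_k(\log|a|)$ and $q=\lambda_k(\log|b|)$ from the definitions.

An error $O(u(1+|s|))$ in $s$ changes $\lambda(s)$ by $O(u)$. Evaluating $\lambda(s)$ adds an error $O(u(1+|\lambda(s)|))$. Hence the computed $|p-q|$ has error $O(uP)$, where $P=1+|p|+|q|$.

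We answer "near" if the computed $|p-q|$ is at most the computed $M'uP$, and "far" otherwise. For a sufficiently large constant $M'$, "far" implies $|p-q|>Mu$. The answer "near" implies $|p-q|\lesssim uP$. For small $u$ we then have $1+|s|\gtrsim P$ for all $s$ between $p$ and $q$, so $|\lambda(p)-\lambda(q)|\lesssim u$.

**Lemma 3.2 (Proximity test).** *Fix $k$ and $M$, and assume (1.3) with $C$ sufficiently large. The test does not fail. It answers "far" only if $d_k(a,b)>Mu$, and "near" only if $d_{k+1}(a,b)\lesssim u$, with a constant depending on $M$.*

## 4. Formulas with shifting

We now show that all cancellation can be moved into shifts applied at the start of the computation. Log-sum-exp illustrates the idea. Formula (1.2) ends with a cancellation when $f(x)$ is small compared with $x_p$. For $n=2$ and $x_1<0$, however,

$$
\log(e^{x_1}+e^{x_2})=\operatorname{log1p}\bigl(e^{\xi}\operatorname{expm1}(x_2-\xi)\bigr),\qquad \xi=\log(1-e^{x_1}),
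$$

where $\operatorname{expm1}(s)=e^s-1$. Near the zero set, the cancellation now occurs in $x_2-\xi$. Errors in that subtraction can be charged to $x_2$, and computing $\xi$ is a problem in fewer variables.

In general, let $f(x,t)$ be a definable map on $\mathbb{R}^n\times\mathbb{R}$. Given definable *shifts* $\theta_1(x),\dots,\theta_r(x)$, put

$$
z_0=t,\qquad z_j=\log|z_{j-1}|-\theta_j(x),\quad j=1\colon r. \tag{4.1}
$$

Call a definable set $A\subseteq\mathbb{R}^{n+1}$ *regular for $f$* if shifts can be chosen so that the following hold on $A$.

- **(R1)** None of $z_0,\dots,z_r$ vanishes.
- **(R2)** For each $j$, either $\theta_j\equiv0$ or $|z_j|\le|\theta_j|/2$ throughout $A$.
- **(R3)** Each component of $f$ is a safe expression in $z_1,\dots,z_r$ and finitely many definable functions of $x$, called *coefficients*.

Our aim is to cover $\mathbb{R}^{n+1}$ by finitely many regular sets and graphs $t=\xi(x)$. We use three published results.

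**(P1)** Every definable function is, on each set of some finite definable partition, a composition of subanalytic functions, $\exp$, and $\log$ [10].

**(P2)** The structure $\mathbb{R}_{\mathrm{an},\exp}$ is o-minimal [10], [11]. Consequently, any finite family of definable sets admits a compatible cell decomposition. A point can be chosen definably from each nonempty member of a definable family of sets. A definable function of one variable has eventually constant sign and a limit in $[-\infty,\infty]$ at $+\infty$. See [9].

**(P3)** (Subanalytic preparation [15], [19].) For a subanalytic function $F(l,\tau)$ with $\tau\in\mathbb{R}$, the domain has a finite subanalytic partition with the following property. Each piece lies in the graph of a subanalytic function of $l$, or $F$ vanishes on it, or on it

$$
F=a\,|\tau-\eta|^q\,V\bigl(b_1|\tau-\eta|^{q_1},\dots,b_s|\tau-\eta|^{q_s}\bigr). \tag{4.2}
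$$

Here $a$, $\eta$, and the $b_i$ are subanalytic functions of $l$, $\tau\ne\eta$, and the exponents are rational. The arguments of $V$ range over a bounded set, and $V$ is analytic and nonzero on a neighborhood of its closure.

*Passing to germs.* It suffices to show that every ultrafilter $\mathcal U$ on $\mathbb{R}^{n+1}$ contains a regular set or a definable graph. Indeed, if no finite cover existed, the complements of these sets would have the finite intersection property and would extend to an ultrafilter.

Fix $\mathcal U$. Let $H$ be the ordered field of *germs*: definable functions of $(x,t)$, identified when they agree on a member of $\mathcal U$. Let $K\subseteq H$ consist of the germs of definable functions of $x$ alone. If $t\in K$ then $\mathcal U$ contains a graph, so assume $t\notin K$.

Every germ has a limit along $\mathcal U$ in $[-\infty,\infty]$. We write $g\prec h$, $g\asymp h$, or $g\sim h$ when $g/h$ tends to $0$, to a finite nonzero number, or to $1$, respectively. Finitely many identities and inequalities between germs hold simultaneously on a definable member of $\mathcal U$. Hence it is enough to establish (R1)–(R3) for germs.

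We need the following terms.

- A subfield $L\supseteq\mathbb{R}$ of $H$ is *closed* if it is closed under all subanalytic functions. It is *log-closed* if, in addition, it contains the logarithms of its positive elements.
- For closed $L$, we denote by $L\langle\tau\rangle$ the closed field of all $F(l,\tau)$, with $F$ subanalytic and $l$ a tuple from $L$.
- A nonzero germ $\tau$ is *new over $L$* if $\tau\asymp l$ holds for no $l\in L$.
- A *unit in* $h_1,\dots,h_s$ is a convergent real power series with constant term $1$, evaluated at germs $h_i\prec1$.

Products and powers of units are units. Scaling the variables turns the series of a unit into a kernel. So multiplication by a unit is safe, by (S1) and (S4).

*Adjoining one germ.* Let $L$ be closed and $\tau\notin L$. By (P3), each nonzero $g\in L\langle\tau\rangle$ has the form (4.2) with $a,b_i,\eta\in L$, and $V$ is analytic and nonzero at the limit of its arguments.

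Suppose first that $\tau$ is new over $L$. Let $\mathcal M$ be the group of germs $l|\tau|^q$ with $0\ne l\in L$ and $q\in\mathbb{Q}$. Either $\eta\prec\tau$ or $\tau\prec\eta$, and correspondingly

$$
|\tau-\eta|=|\tau|(1-\eta/\tau)\quad\text{or}\quad|\tau-\eta|=|\eta|(1-\tau/\eta).
$$

Thus each nonzero argument of $V$ is a bounded element $\mu\in\mathcal M$ times a unit. If $\mu\asymp1$ then $\mu\in L$, because $\tau$ is new. In that case $\mu$ is a real number plus an element of $L$ that tends to zero. Expanding $V$ about the limit of its arguments shows that $g$ is an element of $\mathcal M$ times a unit in elements of $\mathcal M$.

Suppose instead that $\tau-\eta$ is new over $L$ for no $\eta\in L$. Then every approximation $\eta\in L$ to $\tau$ can be improved: $\tau-\eta\sim b$ for some $b\in L$, and so $\tau-(\eta+b)\prec\tau-\eta$.

Given finitely many nonzero $g\in L\langle\tau\rangle$, let $E$ consist of $0$ and their centers $\eta$ in (4.2). Improve the best member of $E$ once or twice. This gives $\theta\in L$ with $\tau-\theta\not\asymp1$ and $\tau-\theta\prec\tau-\eta$ for all $\eta\in E$. Taking $\eta=0$ shows that $\tau-\theta\prec\theta$. Choose $b\in L$ with $b\sim\tau-\theta$, and put $z=\log((\tau-\theta)/b)\prec1$. For $\eta\in E$,

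$$
\tau-\eta=(\theta-\eta)(1+b'e^{z}),\qquad b'=b/(\theta-\eta)\prec1.
$$

The last factor is a unit in $b'$ and $z$. We substitute in (4.2) and expand $V$ as before. The two cases give the next lemma.

**Lemma 4.1 (One generator).** *Let $L$ be closed and $\tau\notin L$.*

*(a) If $\tau$ is new over $L$, then every nonzero element of $L\langle\tau\rangle$ is a monomial $l|\tau|^q$, with $l\in L$ and $q\in\mathbb{Q}$, times a unit in such monomials.*

*(b) Suppose that no $\tau-\eta$ with $\eta\in L$ is new over $L$. For any finite set of nonzero elements of $L\langle\tau\rangle$ there are $\theta,b\in L$ with $b\sim\tau-\theta\prec\theta$ and $b\not\asymp1$ such that each element of the set is an element of $L$ times a unit in $\log((\tau-\theta)/b)$ and elements of $L$.*

*Choosing the shifts.* Start with $z_0=t$. Given $z_{j-1}\notin K$, put $\tau=\log|z_{j-1}|$. Since $K$ is closed under $\exp$, we have $\tau\notin K$.

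If $\tau$ is new over $K$, take $\theta_j=0$. Otherwise take, if possible, $\theta_j\in K$ such that $z_j=\tau-\theta_j$ is new over $K$. In the latter case $z_j\prec\theta_j$: the relation $z_j\asymp\theta_j$ is excluded, and $z_j\succ\theta_j$ would make $\tau$ new. Thus (R1) and (R2) hold at each completed step.

We claim that there is a log-closed field $K_0\supseteq K$ with two properties:

1. It contains $\log|z_j|$ for some $j\ge0$.
2. Each finite subset of it consists of safe expressions in elements of $K$ and one finite chain $z_1,\dots,z_r$ satisfying (R1) and (R2).

Suppose first that the process stops because $\theta_j$ cannot be chosen. Take $K_0=K\langle\tau\rangle$. By Lemma 4.1(b), each nonzero element $g$ satisfies $g\sim a$ for some $a\in K$. Then $\log|g|=\log|a|+\log(g/a)\in K_0$, so $K_0$ is log-closed.

For a given finite subset of $K_0$, take $\theta$ and $b$ from the lemma, and set $\theta_j=\theta$ and $\theta_{j+1}=\log|b|$. Then

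$$
z_j\prec\theta_j,\qquad z_{j+1}=\log\bigl((\tau-\theta)/b\bigr)\prec1\prec\theta_{j+1}.
$$

Neither germ lies in $K$, so neither is zero. The lemma supplies the required safe expressions.

Suppose next that the process never stops, so that all $z_j$ with $j\ge1$ are new over $K$. For $j\ge1$ we have $z_{j+1}\succ1$, since otherwise $z_j\asymp e^{\theta_{j+1}}\in K$. Also $|z_{j+1}|\le\bigl|\log|z_j|\bigr|$ by (R2). Hence

$$
z_2\succ z_3\succ\cdots\succ1.
$$

Let $\mathcal M_r$ be the group of monomials $\mu=a\prod_{j=1}^r|z_j|^{q_j}$, with $0\ne a\in K$ and $q_j\in\mathbb{Q}$. We have

$$
\log|\mu|=a'+\sum_{j=1}^r q_jz_{j+1},\qquad a'\in K. \tag{4.3}
$$

No two nonzero terms on the right have the same order of magnitude. If some $q_j\ne0$, the largest term is unbounded. This has two consequences. First, we can add the terms by (S3), starting from the largest, and then recover $\mu$ by (S2) and (S1). So every monomial is a safe expression. Second, $\mu\not\asymp1$ whenever some $q_j\ne0$.

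Put $L_0=K$ and $L_r=L_{r-1}\langle z_r\rangle$. We show by induction that each nonzero element of $L_r$ is an element of $\mathcal M_r$ times a unit in elements of $\mathcal M_r$. This is clear for $r=0$. If it holds for $r-1$, the second consequence shows that $z_r$ is new over $L_{r-1}$. Apply Lemma 4.1(a) and substitute the known forms of the coefficients from $L_{r-1}$. This gives the statement for $r$.

Take $K_0=\bigcup_rL_r$. Its elements are safe expressions, and it contains $\log|z_0|=\theta_1+z_1$. It is log-closed by (4.3), because the logarithm of a unit is a convergent power series. This proves the claim in both cases.

*Adjoining exponentials.* By Zorn's lemma there is a maximal log-closed field $L$, with $K_0\subseteq L\subseteq H$, all of whose elements are safe expressions in elements of $K_0$. We show that $L=H$.

Suppose that $c\in L$ but $e^c\notin L$. Then $e^c$ is new over $L$. For if $e^c\asymp l\in L$, then $c-\log|l|$ is a bounded element of $L$. Since $\exp$ is subanalytic on bounded intervals, this would give $e^c=|l|\exp(c-\log|l|)\in L$.

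Now apply Lemma 4.1(a) to $L\langle e^c\rangle$. Each monomial can be written

$$
le^{qc}=\pm\exp(\log|l|+qc),
$$

and the exponent on the right is itself an element of $L$. It therefore already has a safe expression, whatever cancellation occurs between its two terms. It follows that every element of $L\langle e^c\rangle$ is a safe expression in elements of $K_0$. The same formula shows that $L\langle e^c\rangle$ is log-closed. This contradicts maximality.

Hence $L$ is closed under $\exp$. It contains $K$ and some $\log|z_j|$, so reversing (4.1) shows that $t\in L$. By (P1), $L=H$.

The components of $f$ are thus safe expressions in finitely many elements of $K_0$. Property 2 of $K_0$ now gives (R1)–(R3). This proves the following theorem.

**Theorem 4.2 (Shifted form).** *For every definable $f:\mathbb{R}^n\times\mathbb{R}\to\mathbb{R}^m$, the space $\mathbb{R}^{n+1}$ is a finite union of sets regular for $f$ and graphs $t=\xi(x)$ of definable functions.*

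## 5. Algorithms with shifting

Theorem 4.2 suggests a recursion on the number of variables. The difficulty is that the shifts, the coefficients, and the boundaries between formulas will be known only approximately. Moreover, a backward error could move the point out of the set on which its formula is valid.

Take a cell decomposition compatible with the sets in Theorem 4.2 and with $\{t=0\}$. It partitions $\mathbb{R}^n$ into finitely many base cells. Over each base cell there are definable *walls* $\xi_1(x)<\dots<\xi_p(x)$, one of which is $0$. The walls cut the cylinder over the cell into bands, whose fibers are open intervals. A band cannot lie in a graph, so each band lies in a regular set.

Let $F(x)$ be the definable map that lists the following functions, each extended by zero where it is undefined:

- the indicator functions of the base cells;
- all walls $\xi_i(x)$ and all values $f(x,\xi_i(x))$;
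- the shifts and coefficients of all bands.

If $t$ is close to a wall, we treat it as lying on the wall. This device is familiar from robust geometric computation; compare [13].

**Algorithm 5.1 (Recursive evaluation with shifts).** *The inputs are $(x,t)\in\mathbb{R}^n\times\mathbb{R}$, $u$, and $\Omega$. The algorithm approximates $f(x,t)$ using an algorithm for $F(x)$.*

1. Evaluate $F$ at $x$ with range parameter $\Omega'$, a sufficiently large constant multiple of $\Omega$.
2. Read off the base cell from the computed indicators.
3. Clip its computed walls to the range $\Omega$, giving $\widehat\xi_1,\dots,\widehat\xi_p$.
4. If $t$ tests "near" some $\widehat\xi_i$, return the computed $f(x,\xi_i(x))$, clipped to the range $\Omega$.
5. Select a band by comparing $t$ with the $\widehat\xi_i$.
6. Set $\widehat z_0=t$. For each shift of the band in turn, compute $\widehat z_j=\log|\widehat z_{j-1}|-\widehat\theta_j$.
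7. Evaluate the safe expressions of the band as in Lemma 3.1.

We prove by induction on the number of variables that there is one perturbed input such that, on the range $\Omega$, the data represent that input and the outputs represent the exact function values there. With no variables we simply load the constants. They are in range when $u$ is small, because $\Omega\ge1/u$.

For the inductive step, let $(x,t)=[(x,t)]_\Omega$. The hypothesis for $F$ provides a point $\widetilde x$ and a fixed index $k$ such that $x$ represents $\widetilde x$ and line 1 produces representations of $F(\widetilde x)$, with errors $O(u)$ in $d_k$. From now on, all walls, shifts, and coefficients are evaluated at $\widetilde x$. Representations have correct signs, so line 2 finds the base cell containing $\widetilde x$. Also,

$$
d_k(\widehat\xi_i,[\xi_i]_\Omega)\le C_1u
$$

for a constant $C_1$.

Let $r$ bound the number of shifts in any band. In line 4 we use Lemma 3.2 with index $k+r$ and threshold $M+C_1$, where $M$ is a large constant. The map $F$ does not depend on $M$. We choose $M$ after $k$ and $C_1$, and the constant $C$ in (1.3) last.

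If a test answers "near", then $d_{k+r+1}(t,[\xi_i]_\Omega)\lesssim u$. We take $\widetilde t=\xi_i$. The returned values represent $f(\widetilde x,\widetilde t)$, as required.

Suppose now that all tests answer "far". In the analysis of lines 5 and 6, the implied constants are independent of $M$.

For each $i$, the number $t$ does not lie between $\widehat\xi_i$ and $[\xi_i]_\Omega$, and its distance from the latter exceeds $Mu$. Clipping is monotone, fixes $t$, and does not increase distances. Hence $t$ lies on the same side of $\xi_i$ as of $\widehat\xi_i$, and

$$
d_{k+r}(t,\xi_i)>Mu. \tag{5.1}
$$

Thus line 5 selects the band containing $(\widetilde x,t)$. Let $I$ be its fiber over $\widetilde x$.

Regard $z_j$ and $\ell_j=\log|z_{j-1}|=\theta_j+z_j$ as functions on $I$. By (R1) they are continuous and strictly monotone, and $z_j$ has constant sign. By (R2), $|z_j|\le|\ell_j|$. Since $d\ell_j=dz_j$, comparing length elements by Lemma 2.1(b) gives, for any fixed index $\nu$ and all $s,s'\in I$,

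$$
d_{\nu+1}\bigl(z_{j-1}(s),z_{j-1}(s')\bigr)=\rho_\nu\bigl(\ell_j(s),\ell_j(s')\bigr)\lesssim d_\nu\bigl(z_j(s),z_j(s')\bigr).
$$

Iterating this relation, we obtain

$$
d_{k+r}\bigl(z_i(s),z_i(s')\bigr)\lesssim\rho_k\bigl(\ell_j(s),\ell_j(s')\bigr),\qquad 0\le i<j. \tag{5.2}
$$

So errors can be passed back along the chain, as long as we stay in $I$.

There is room to do so. For some $c>0$ independent of $M$, and every $s\in I$ with $d_{k+r}(s,t)\le Mu/2$,

$$
\rho_k(a,\ell_j(s))\le cMu\quad\Longrightarrow\quad a\in\ell_j(I). \tag{5.3}
$$

To see this, suppose that $a\notin\ell_j(I)$. As $s'$ moves from $s$ to one of the ends of $I$, the value $\ell_j(s')$ stays between $\ell_j(s)$ and $a$. For small $c$, (5.2) with $i=0$ then gives $d_{k+r}(s',t)\le3Mu/4$ all the way to that end. This contradicts (5.1), or the fact that $0$ and $\pm\infty$ are infinitely far away.

We claim that for each computed $\widehat z_j$ there is $s_j\in I$ with

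$$
z_j(s_j)=\widehat z_j,\qquad 1/\Omega\le|\widehat z_j|\le\Omega,\qquad d_{k+r}\bigl(z_i(s_j),\widehat z_i\bigr)\lesssim u\quad(0\le i\le j). \tag{5.4}
$$

For $j=0$ take $s_0=t$. Assume (5.4) for $j-1$. For large $M$, the bound with $i=0$ allows us to use (5.3) at $s_{j-1}$. Write $\theta=\theta_j$ and $\ell=\log|\widehat z_{j-1}|=\ell_j(s_{j-1})$, so that $|\ell|\le\log\Omega$. The key estimate is

$$
\rho_k(\theta+\widehat z_j,\ell)\lesssim u. \tag{5.5}
$$

If $\theta=0$ then $\widehat\theta_j=0$ and $|\widehat z_j-\ell|\lesssim u(1+|\ell|)$, which gives (5.5).

Otherwise $|\ell-\theta|\le|\theta|/2$, so $|\theta|\le2\log\Omega\le\Omega$. Clipping therefore moves $\theta$ by at most $u$, and Lemma 2.1(c) gives $\rho_k(\widehat\theta_j,\theta)\lesssim u$. On the interval

$$
J=\{a:|a-\theta|\le3|\theta|/4\},
$$

the weight $w_k(1+|a|)$ is within constant factors of $W=w_k(1+|\theta|)$. By (R1), $\theta\notin\ell_j(I)$. Hence (5.3) yields

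$$
cMu<\rho_k(\ell,\theta)\lesssim|\theta|/W. \tag{5.6}
$$

The ends of $J$ are thus at $\rho_k$-distance $\gtrsim Mu$ from $\theta$. For large $M$ it follows that $\widehat\theta_j\in J$ and $|\widehat\theta_j-\theta|\lesssim uW$. The rounding and underflow errors in forming $\widehat z_j$ total $O(u(1+|\theta|))=O(uW)$. Consequently, by (5.6),

$$
|\theta+\widehat z_j-\ell|\lesssim uW\lesssim|\theta|/M.
$$

For large $M$ this places $\theta+\widehat z_j$ in $J$, and (5.5) follows.

By (5.3) and (5.5), for large $M$ there is $s_j\in I$ with $\ell_j(s_j)=\theta+\widehat z_j$, that is, $z_j(s_j)=\widehat z_j$. The distance bounds in (5.4) follow from (5.2), (5.5), and the triangle inequality. Applying (5.3) at $s_j$, and again using $\theta\notin\ell_j(I)$, gives

$$
|\widehat z_j|\ge\rho_k(\ell_j(s_j),\theta)>cMu\ge1/\Omega.
$$

Finally $|\widehat z_j|\lesssim\log\Omega$, so $|\widehat z_j|\le\Omega$ when $C$ is large. This proves (5.4) and shows that line 6 does not fail. Only finitely many lower bounds have been imposed on $M$.

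Let $\widetilde t$ be the last of the $s_j$. The point $(\widetilde x,\widetilde t)$ lies in the selected band, so all side conditions of the safe expressions hold there. By (5.4), $t$ represents $\widetilde t$, and the $\widehat z_j$ represent the $z_j(\widetilde t)$ on the range $\Omega'$. Line 1 has supplied representations of the coefficients on that range. By Lemma 3.1, line 7 returns representations of $f(\widetilde x,\widetilde t)$ on the range $\Omega$. The induction is complete, and we have our main result.

**Theorem 5.2 (Stable evaluation without overflow).** *For every definable $f:\mathbb{R}^n\to\mathbb{R}^m$ there are an algorithm, in the sense of section 1, an integer $k\ge0$, and a constant $C$ with the following property. If (1.3) holds and $x=[x]_\Omega$, then for all admissible rounding and underflow errors the algorithm does not fail. Its output satisfies $\widehat y=[\widehat y]_{2\Omega}$, and there is $\widetilde x\in\mathbb{R}^n$ such that*

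$$
d_k\bigl(x_i,[\widetilde x_i]_\Omega\bigr)\le Cu,\qquad d_k\bigl(\widehat y_j,[f_j(\widetilde x)]_\Omega\bigr)\le Cu,\qquad i=1\colon n,\quad j=1\colon m. \tag{5.7}
$$

The same $\widetilde x$ serves for all outputs. In particular, a function and its gradient can be computed consistently, and the computed signs are exactly the signs at $\widetilde x$.

Next we convert (5.7) to relative errors and allow a definable domain $D$. We want the perturbed input to remain in $D$, even if $D$ excludes singularities or is a constraint set such as the probability simplex. For this we assume also that $u\Lambda_k(\Omega)$ is small.

By (P2), choose definably a point $\sigma(a,b)\in D\cap\prod_i[a_i,b_i]$ whenever this set is nonempty. Put $G(a,b)=f(\sigma(a,b))$ in that case and $G(a,b)=0$ otherwise. Let $k$ be the index that Theorem 5.2 gives for $G$.

Given $x\in D$, compute the endpoints $a_i\le b_i$ as $x_i(1\pm Mu\Lambda_k(x_i))$, with $a_i=b_i=0$ if $x_i=0$. Run the algorithm for $G$ with range parameter $\Omega'=\operatorname{fl}(8\Omega)$, and clip its output to the range $\Omega$. Let $(\widetilde a,\widetilde b)$ be the perturbed input.

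If $x_i=0$ then $\widetilde a_i=\widetilde b_i=0$. Otherwise $a_i$ and $b_i$ are within a factor $2$ of $x_i$, and Lemma 2.1(b) and (d) give

$$
\bigl|[\widetilde a_i]_{\Omega'}-a_i\bigr|+\bigl|[\widetilde b_i]_{\Omega'}-b_i\bigr|\lesssim u\Lambda_k(x_i)|x_i|,
$$

with a constant independent of $M$. These clipped values lie strictly inside the range $\Omega'$, so they equal $\widetilde a_i$ and $\widetilde b_i$. For large $M$ the perturbed box still contains $x$. Hence $\widetilde x=\sigma(\widetilde a,\widetilde b)$ is defined and lies in both $D$ and that box. Applying Lemma 2.1(d) to the outputs gives the next theorem.

**Theorem 5.3 (Componentwise relative errors).** *For every definable $f:D\subseteq\mathbb{R}^n\to\mathbb{R}^m$ there are an algorithm, an integer $k\ge0$, and a constant $C$ with the following property. Suppose that (1.3) holds, $Cu\Lambda_k(\Omega)\le1$, and $x=[x]_\Omega\in D$. Then the algorithm does not fail, and there is $\widetilde x\in D$ such that, with $y=[f(\widetilde x)]_\Omega$,*

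$$
|\widetilde x_i-x_i|\le Cu\,\Lambda_k(x_i)|x_i|,\qquad |\widehat y_j-y_j|\le Cu\,\Lambda_k(y_j)|y_j|
$$

*for all $i,j$. A right-hand side is read as zero when its $x_i$ or $y_j$ is zero.*

Together with (2.1), this proves (1.4). The factors $\Lambda_k$ involve only the data and the results. When these stay in a fixed compact set away from zero, we have componentwise mixed stability in the usual sense, however large the subexpressions of the original formula may be.

The theorem can also be read as a count of guard digits. Consider a binary format with unit roundoff $u_0$ and $\beta$ exponent bits, so that $\log\Omega$ is of order $2^\beta$. A working unit roundoff $u=u_0/(C\Lambda_k(\Omega))$ makes both relative errors at most $u_0$, provided that (1.3) holds for this $u$. By (2.1), this costs at most $\beta+O(\log\beta)+O_f(1)$ extra significand bits. A margin of about $\beta$ bits is the traditional allowance, associated with Kahan, for computing $x^y$ as $\exp(y\log x)$. To leading order, the same margin suffices for every definable map.

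## 6. Sharpness of the bounds

Could Theorem 5.2 hold with $k=0$, or with one value of $k$ for all $f$? We show that it cannot. In this section $\log_k$ and $\exp_k$ denote $k$-fold iterates. For $k\ge1$ let

$$
f(x)=\exp_k\bigl((\log_kx)^2\bigr),\qquad x\ge\exp_k(1), \tag{6.1}
$$

with $f(x)=0$ otherwise. In the absence of overflow, direct evaluation gives $\omega=(\log_kx)^2$ with relative error $O(u)$. By Lemma 2.1(c), it then gives $f(x)$ with error $O(u)$ in $d_k$.

Fix any algorithm and any $u\in(0,1)$. Take $r_{\min}=0$, $r_{\max}=\infty$, and $\Omega=e^x$, and let $x\to\infty$. We will choose each rounding error $\delta$ to be a constant. Every computed quantity is then a definable function of $x$. By (P2), each comparison has a fixed outcome for large $x$, so one path through the algorithm is followed. We may assume that it does not end in failure. The symbols $\prec$, $\asymp$, and $\sim$ now refer to $x\to\infty$.

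Call a set $T$ of nonzero germs *free* if every nontrivial rational linear combination of distinct members of $T$ is $\asymp$ its largest term. We start with

$$
T=\{u,\ \omega,\ e^x,\ x,\ \log x,\ \log\log x,\dots\}.
$$

This set is free, since its members have different orders of magnitude.

Whenever an operation has a nonzero exact result $g$, choose $|\delta|\le u$ so that $g(1+\delta)$ is asymptotic neither to $\pm1$ nor to any member of the rational span of $T$. Only countably many values of $\delta$ are excluded. Then add $g(1+\delta)$ to $T$. The set remains free, and every nonzero operand is, up to sign, a member of $T\setminus\{\omega\}$.

Let $V$ be the rational span of $T\setminus\{\omega\}$. We claim that, at every stage,

$$
\log|g|\in V+O(1)\qquad\text{for all }g\in T. \tag{6.2}
$$

This holds for the initial members, as $\log\omega=2\log_{k+1}x$. Rounding does not affect it. It remains to check the nonzero exact result of each operation.

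- Constants and kernel values are $\asymp1$.
- Products and quotients preserve (6.2).
- A nonzero sum or difference is $\asymp$ one of its operands, by freeness.
- The logarithm of $\exp(a)$ is $a$, which lies in $V$.
- For $\log a$, write $\log a=v+O(1)$ with $v\in V$. If $v$ is unbounded, then $\log a$ is $\asymp$ a member of $T$, by freeness. Otherwise $a$ has a finite positive limit different from $1$, so $\log a\asymp1$.

This proves (6.2).

Suppose that the output satisfies $\log_k\widehat y\sim\omega$. Then $\widehat y,\log\widehat y,\dots,\log_k\widehat y$ all tend to infinity. Applying (6.2) and freeness $k$ times shows that each of these logarithms is asymptotic to an element of $V$ and is $\asymp$ a member of $T$. In particular $\omega\sim v$ for some $v\in V$. Then $\omega-v\prec\omega$, which contradicts freeness. Hence

$$
\log_k\widehat y\sim\omega\quad\text{is false.} \tag{6.3}
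$$

Finally, suppose that both distances in (5.7) tend to zero along some sequence $x\to\infty$, for suitable $\widetilde x$. Since $\lambda_k(\log s)=\log_{k+1}s+o(1)$ as $s\to\infty$, we have $\log_k[\widetilde x]_\Omega\sim\log_kx$. Because $\log_k\Omega=\log_{k-1}x\succ\omega$, neither $\widetilde x$ nor $f(\widetilde x)$ is changed by clipping for large $x$. Thus $\log_k\widehat y\sim(\log_k\widetilde x)^2\sim\omega$ along the sequence. By (P2) the same holds as $x\to\infty$, contrary to (6.3). We have proved the following lower bound.

**Theorem 6.1 (The index cannot be lowered).** *Let $k\ge1$ and let $f$ be given by (6.1). For every algorithm and every $u\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $x$, with $\Omega=e^x$ and an unbounded number range, some admissible rounding errors make the algorithm fail or return $\widehat y$ such that*

$$
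\max\bigl(d_k(x,[\widetilde x]_\Omega),\ d_k(\widehat y,[f(\widetilde x)]_\Omega)\bigr)\ge c\qquad\text{for every }\widetilde x.
$$

A bounded $d_{k-1}$-distance between numbers tending to infinity is a $d_k$-distance tending to zero. Theorem 5.2 therefore holds for (6.1) with no index smaller than $k$. Already for $\exp((\log x)^2)$, no algorithm in our model is mixed stable in relative error uniformly in $\Omega$.

This lower bound concerns fixed $u$ and growing $\Omega$. It does not rule out removing the factors $\Lambda_k$ under the extra hypothesis of Theorem 5.3, for example by simulating guard digits.

## 7. Conclusions

The three devices in the shifted log-sum-exp formula, namely branching, shifting, and using a power series for small arguments, suffice for every definable map in any fixed number of variables. Under (1.3) they give an algorithm that does not overflow and is mixed stable in one of the metrics $d_k$, with out-of-range values saturated. The reason is that all cancellation can be moved into shifts, where its effect is a backward error.

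When $u\Lambda_k(\Omega)$ is small, the loss relative to ordinary mixed stability is at most a constant times $\log\Omega\,(\log\log\Omega)^2$, however deeply the exponentials are nested. For bounds uniform in $\Omega$, no single metric $d_k$ serves for all functions.

These are existence results. We have not bounded $C$ or the size of the algorithm in terms of the formula, and we have not given a procedure for generating the kernels. The theorems therefore provide no numerical guarantee for a particular function in a particular format such as fp32. The effective preparation theorems of Binyamini, Carmon, and Novikov [4] are a natural starting point for a constructive version.
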